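\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\bg}{\bar{\mathbf{g}}}
\newcommand{\bl}{\mathbf{L}}
\newcommand{\bk}{\mathbf{K}}
\newcommand{\bh}{\mathbf{H}}
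\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\nm}[1]{{|\!|\!|#1|\!|\!|}}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf A Short Small-Gain Proof of Linear Speedup for Compressed Primal--Dual SGD in Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the compressed primal--dual stochastic gradient descent algorithm (CP-SGD) of Xie, Yi, Wang, Cao, and Ren, with which a network of agents minimizes an average of smooth nonconvex costs. We give a short, self-contained proof of their main theorem, which yields the linear speedup rate $\cO(1/\sqrt{nT})$ for $n$ agents and $T$ iterations. After a change of variables, the consensus and dual dynamics become two averaging filters. One scalar identity bounds both filters, and the triangle inequality closes the loop, so no Lyapunov function has to be constructed. The proof covers the full original class of compressors and the full original parameter range, and it enlarges that range.
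\end{abstract}

\section{Introduction}

Many learning and estimation tasks require a network of agents to minimize an average of private cost functions. When the costs differ between agents, distributed gradient descent with a constant step-size is biased. EXTRA~\cite{shi2015extra}, gradient tracking~\cite{nedic2017}, and primal--dual methods~\cite{kia2015} remove this bias. For nonconvex costs with stochastic gradients, Xin \textit{et al.}~\cite{xin2021}, Yi \textit{et al.}~\cite{yi2022primal}, and Alghunaim and Yuan~\cite{alghunaim2022} proved that such methods attain the rate $\cO(1/\sqrt{nT})$, known as linear speedup.

On links of limited capacity, the messages must also be compressed. Koloskova \textit{et al.}~\cite{koloskova2020} obtained linear speedup with contractive compressors, assuming that the stochastic gradients have bounded second moments. Liao \textit{et al.}~\cite{liao2022} and Yi \textit{et al.}~\cite{yi2023} treated a wider class of compressors with exact gradients. Xie \textit{et al.}~\cite{xie2024} introduced CP-SGD for this class, and proved linear speedup without bounding the gradients or their dissimilarity. Linear speedup is also known for other compressed algorithms, including CEDAS~\cite{huang2023}, MoTEF~\cite{islamov2024}, and CED-EF~\cite{alghunaim2026}.

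The proof in~\cite{xie2024} is long. It uses a Lyapunov function with five terms, one of which is an indefinite primal--dual cross term. Each term is expanded separately, and the remainders are balanced with more than twenty auxiliary constants. The later extension of the theorem in~\cite{xie2026} and the exact-gradient analysis in~\cite{wang2026} also use five-term Lyapunov functions. We are not aware of an earlier proof for CP-SGD that avoids this construction.

In this paper, we prove the main theorem of~\cite{xie2024} by estimating whole trajectories in a root-mean-square norm. There are two contributions.
\begin{enumerate}
\item We derive the consensus and stationarity bounds of~\cite[Theorem~1]{xie2024} from one elementary lemma and four short estimates (Theorem~\ref{thm}). The key observation is that the compressed messages cancel in a weighted sum of the primal and dual variables. This sum and the consensus error then obey recursions of the same form, and no cross term is needed.
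\item We replace the implicit parameter conditions of~\cite{xie2024} with explicit ones, and we check that every choice admitted there is still admitted (Proposition~\ref{prop}).
\end{enumerate}

Several ingredients come from earlier work. Nedi\'c \textit{et al.}~\cite{nedic2017} used the small-gain principle in distributed optimization, and Xin \textit{et al.}~\cite{xin2021} bounded errors summed over time in the stochastic nonconvex setting. A weighted sum of primal and dual states occurs in the Lyapunov analysis of Kia \textit{et al.}~\cite{kia2015}. Shifting the dual variable by the local gradients at the average iterate follows~\cite{yi2022primal,xie2024}. The descent inequality and the contraction of the compression residual are standard, see~\cite{lian2017} and~\cite{liao2022}. Everything that we use is proved below.

Section~\ref{sec:setup} describes the setting, Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:lemma} and~\ref{app:thm} contain the whole convergence proof. Appendix~\ref{app:prop} compares the parameter ranges.

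\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and $\col(u_i)\in\R^{nd}$ for the stack of $u_1,\dots,u_n\in\R^d$. The matrices $\bh=\frac1n\mathbf{1}_n\mathbf{1}_n^\top\otimes I_d$ and $\bk=I_{nd}-\bh$ are orthogonal projections. For $\vu=\col(u_i)$, let $\bar u=\frac1n\sum_iu_i$ and $\bar\vu=\bh\vu$. For a random sequence $\vu=(\vu_k)_{k\ge0}$ in $\R^{nd}$ and a horizon $T$, let $\Delta\vu_k=\vu_{k+1}-\vu_k$ and
\begin{align*}
\nm{\vu}=\Big(\frac1{nT}\sum_{k=0}^{T-1}\E\|\vu_k\|^2\Big)^{1/2}.
\end{align*}
This is an $L^2$ norm of $(\vu_0,\dots,\vu_{T-1})$, so it obeys the triangle inequality.

\section{Preliminaries and Problem Formulation}\label{sec:setup}

\subsection{Distributed Optimization}
A group of $n\ge2$ agents seeks a stationary point of
\begin{align}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\R^d.
\end{align}
At iteration $k$, agent $i$ holds $x_{i,k}\in\R^d$. It draws a sample $\xi_{i,k}$ and observes an estimate $g_i(x_{i,k},\xi_{i,k})$ of $\nabla f_i(x_{i,k})$.

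\subsection{Graph Theory}
Messages travel over an undirected graph $\mathcal G$ with positive edge weights and Laplacian $L$. Let $\bl=L\otimes I_d$, and let $\lmin$ and $\lmax$ be the smallest positive and the largest eigenvalue of $L$. If $\mathcal G$ is connected, then $\bl\bh=\bh\bl=0$, and the eigenvalues of $\bl$ on the range of $\bk$ lie in $[\lmin,\lmax]$. The pseudoinverse $\bl^\dagger$ then satisfies $\bl\bl^\dagger=\bk$ and has norm $1/\lmin$.

\subsection{Assumptions}
We work in the setting of~\cite{xie2024}.

\begin{assumption}\label{as:graph}
$\mathcal G$ is connected.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is Lipschitz with constant $L_f>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
The samples $\xi_{1,k},\dots,\xi_{n,k}$ are independent of one another and of the past. For all $i$, $k$, and $x$,
\begin{align*}
\E\,g_i(x,\xi_{i,k})=\nabla f_i(x),\quad
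\E\|g_i(x,\xi_{i,k})-\nabla f_i(x)\|^2\le\sigma^2.
\end{align*}
\end{assumption}
\begin{assumption}\label{as:finite}
$f^*=\inf_xf(x)$ is finite.
\end{assumption}

\begin{remark}
Assumption~\ref{as:finite} is Assumption~6 of~\cite{xie2024}. It is not listed in Theorem~1 there, but that proof uses it. It cannot be dropped, since $\|\nabla f\|$ is a positive constant when $f$ is linear and nonzero.
\end{remark}

\subsection{Compression Method}
The compressor $C:\R^d\to\R^d$ may be biased. If it is random, it uses fresh randomness at each iteration.

\begin{assumption}\label{as:comp}
There are $r>0$ and $\varphi\in(0,1]$ such that
\begin{align}\label{eq:comp}
\E\|C(x)/r-x\|^2\le(1-\varphi)\|x\|^2,\qquad\forall x\in\R^d.
\end{align}
\end{assumption}
Writing $C(x)-x=r(C(x)/r-x)+(r-1)x$ gives
\begin{align}\label{eq:r0}
\E\|C(x)-x\|^2\le r_0\|x\|^2,
\end{align}
where $r_0=2r^2(1-\varphi)+2(1-r)^2$. On stacked vectors, $C$ acts block by block.

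\section{Compressed Primal--Dual SGD Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
Let $\x_k=\col(x_{i,k})$ and $\g_k^s=\col(g_i(x_{i,k},\xi_{i,k}))$. With constant positive parameters $\eta,\gamma,\omega,\alpha_x$, CP-SGD~\cite{xie2024} reads
\begin{align}
\hx_k&=\x_k^c+C(\x_k-\x_k^c),\label{eq:hat}\\
\x_{k+1}&=\x_k-\eta(\gamma\bl\hx_k+\omega\vv_k+\g_k^s),\label{eq:x}\\
\vv_{k+1}&=\vv_k+\eta\omega\bl\hx_k,\label{eq:v}\\
\x_{k+1}^c&=(1-\alpha_x)\x_k^c+\alpha_x\hx_k.\label{eq:xc}
\end{align}
It starts from any $\x_0\in\R^{nd}$ and from $\vv_0=\x_0^c=\mathbf0$. Agent $i$ transmits only $C(x_{i,k}-x_{i,k}^c)$.

\subsection{Convergence Analysis of CP-SGD}
Put $p=\alpha_xr\varphi$, and let $M_0$ be an upper bound on the three initial quantities
\begin{align*}
f(\bar x_0)-f^*,\qquad\frac1n\|\x_0\|^2,\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(\bar x_0)\|^2.
\end{align*}
The same quantities enter the initial Lyapunov value in~\cite{xie2024}.

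\begin{theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:comp} hold. Run \eqref{eq:hat}--\eqref{eq:xc} with $\alpha_x\in(0,1/r)$, $\gamma=\beta_1\omega$, and $\eta=\beta_2/\omega$, where $\beta_1,\beta_2>0$ and
\begin{gather}
\beta_1^2\lmin>4,\qquad
\beta_1\beta_2\lmax\le\min\Big\{\frac16,\ \frac{p}{5\sqrt{r_0}}\Big\},\label{eq:cond1}\\
\omega\ge\omega_0:=\max\bigg\{\frac{4\beta_1L_f}{\beta_1^2\lmin-4},\ L_f\sqrt{\frac{32}{\lmin}}\bigg\},\label{eq:cond2}
\end{gather}
with $p/0=\infty$. Then, for every $T\ge1$,
\begin{align}
&\frac1T\sum_{k=0}^{T-1}\E\Big[\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2\Big]\le c\Big(\frac1T+\frac1{\omega^2}\Big),\label{eq:main1}\\
&\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar x_k)\|^2\le\frac{2\omega(f(\bar x_0)-f^*)}{\beta_2T}+\frac{\beta_2L_f\sigma^2}{n\omega}\notag\\
&\hspace{10.5em}+cL_f^2\Big(\frac1T+\frac1{\omega^2}\Big).\label{eq:main2}
\end{align}
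The constant $c$ depends only on $\beta_1,\beta_2,p,r_0,\lmin,L_f,\sigma$, and $M_0$. In particular, it has no further dependence on $n$, $T$, or $\omega$.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:thm}.
\end{proof}

Taking $\eta=\sqrt{n/T}$ balances the first two terms of~\eqref{eq:main2} and gives linear speedup.

\begin{corollary}\label{cor}
In Theorem~\ref{thm}, take $T\ge n(\omega_0/\beta_2)^2$ and $\omega=\beta_2\sqrt{T/n}$. Then the left-hand side of~\eqref{eq:main1} is $\cO(n/T)$, and
\begin{align*}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla f(\bar x_k)\|^2\le\frac{2(f(\bar x_0)-f^*)+L_f\sigma^2}{\sqrt{nT}}+\cO\Big(\frac nT\Big).
\end{align*}
\end{corollary}

The leading term involves neither the graph nor the compressor. We next confirm that no admissible parameters have been lost.

\begin{proposition}\label{prop}
The hypotheses $\beta_1>c_0$ and $\omega>\beta_3$ of~\cite[Theorem~1]{xie2024} imply \eqref{eq:cond1} and~\eqref{eq:cond2}. Hence Theorem~\ref{thm} and Corollary~\ref{cor} contain Theorem~1 and Corollary~1 of~\cite{xie2024}.
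\end{proposition}
\begin{proof}
Appendix~\ref{app:prop} recalls $c_0$ and $\beta_3$ and verifies the claim.
\end{proof}

\begin{remark}
The statement in~\cite{xie2024} displays no upper bound on $\beta_2$. However, its threshold $\beta_3$ depends on $\omega$, and $\omega>\beta_3$ forces $\beta_1\beta_2\lmax<p\lmin/(16\lmax)$, see~\eqref{eq:tau}. Condition~\eqref{eq:cond1} does not contain the factor $\lmin/\lmax$, so the new range is strictly larger.
\end{remark}

\section{Conclusion}\label{sec:concl}
We proved the linear speedup theorem for CP-SGD by viewing its consensus and dual dynamics as two averaging filters inside a feedback loop of gain less than one. The argument applies to all compressors and parameters of the original theorem. The separate results of~\cite{xie2024} under the Polyak--\L{}ojasiewicz condition were not considered here. Treating them with an exponentially weighted version of $\nm{\cdot}$ is a natural next step.

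\appendices

\section{Supporting Lemma}\label{app:lemma}
The following lemma bounds both the state and the tracking error of an averaging filter by its input.

\begin{lemma}\label{lem}
Let $A$ be a fixed symmetric operator on a subspace of $\R^{nd}$, with eigenvalues in $[a_0,\frac16]$, where $a_0>0$. Let $\vu$ and $\vs$ be random sequences in that subspace with $\Delta\vu_k=A(\vs_k-\vu_k)$ and with $\vu_0$ deterministic. Put $S=\nm{\vs}+\|\vu_0\|/\sqrt{a_0nT}$. Then
\begin{align*}
\nm{\vu}\le S,\qquad\nm{\vs-\vu}\le1.1\,S.
\end{align*}
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $A$, each coordinate obeys $u_{k+1}=(1-a)u_k+as_k$ for some $a\in[a_0,\frac16]$. Squaring gives the identity
\begin{align*}
u_k^2+(1-a)(s_k-u_k)^2=s_k^2+\frac{u_k^2-u_{k+1}^2}{a}.
\end{align*}
Summed over $k<T$, the last term is at most $u_0^2/a_0$. Adding the coordinates and taking expectations, we get $\nm{\vu}^2+\frac56\nm{\vs-\vu}^2\le S^2$. Finally, $\sqrt{6/5}<1.1$.
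\end{proof}

\section{The Proof of Theorem~\ref{thm}}\label{app:thm}

\subsection{Notations and basic relations}
Let $\mu=\omega^2/\gamma=\omega/\beta_1$. Conditions \eqref{eq:cond1} and~\eqref{eq:cond2} say that
\begin{align}
\gamma\lmin&\ge4(\mu+L_f),&\mu\gamma\lmin&\ge32L_f^2,\label{eq:p1}\\
\eta\gamma\lmax&\le1/6,&\sqrt{r_0}\,\eta\gamma\lmax&\le p/5.\label{eq:p2}
\end{align}
In particular, $\eta\mu\le\frac16$ and $\eta L_f\le\frac16$.

Fix $T$ and put $\varepsilon=1/\sqrt T+1/\omega$. The constants in $\cO(\cdot)$ depend only on the quantities listed for $c$ in Theorem~\ref{thm}. Note that $\gamma$, $\mu$, and $1/\eta$ are constant multiples of $\omega$, and that $1/\omega=\cO(1)$ by~\eqref{eq:cond2}. Thus $1$, $\varepsilon$, and $\sqrt{\omega/T}$ are all $\cO(\omega\varepsilon)$.

Define
\begin{align*}
\g_k&=\col(\nabla f_i(x_{i,k})),&\g_k^b&=\col(\nabla f_i(\bar x_k)),\\
\y_k&=\bk\x_k,&\vq_k&=\bk(\omega\vv_k+\g_k^s),\\
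\ve_k&=\x_k-\x_k^c,&\vw_k&=\hx_k-\x_k=C(\ve_k)-\ve_k.
\end{align*}
The left-hand sides of \eqref{eq:main1} and~\eqref{eq:main2} are $\nm{\y}^2$ and $\nm{\bg^b}^2$. By Assumptions~\ref{as:smooth} and~\ref{as:noise}, \eqref{eq:r0}, and induction on $k$, all iterates have finite second moments. Hence every norm below is finite.

Since $\bh\bl=0$ and $\vv_0=\mathbf0$, we have $\bh\vv_k=\mathbf0$ for all $k$. Therefore~\eqref{eq:x} splits into
\begin{align}\label{eq:split}
\Delta\bx_k=-\eta\bg_k^s,\qquad
\Delta\y_k=-\eta\gamma\bl(\y_k+\vw_k)-\eta\vq_k.
\end{align}
Assumptions~\ref{as:smooth} and~\ref{as:noise} and the first equation of~\eqref{eq:split} give
\begin{equation}\label{eq:grad}
\begin{gathered}
\nm{\g-\g^b}\le L_f\nm{\y},\qquad\nm{\g^s-\g}\le\sigma,\\
\nm{\Delta\g^b}\le\eta L_f\nm{\bg^s}.
\end{gathered}
\end{equation}

\subsection{The proof of Theorem~\ref{thm}}
Part (i) bounds the consensus error by a number $S$. Parts (ii)--(iv) bound the terms that make up $S$ in terms of $S$ itself, and part (v) solves the resulting inequality.

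\textbf{(i)} \emph{The consensus error.} Put $\vs_k=-\bk\vw_k-\gamma^{-1}\bl^\dagger\vq_k$. Then~\eqref{eq:split} becomes
\begin{align*}
\Delta\y_k=\eta\gamma\bl(\vs_k-\y_k).
\end{align*}
By~\eqref{eq:p2}, Lemma~\ref{lem} applies on the range of $\bk$, with $A=\eta\gamma\bl$ and $a_0=\beta_1\beta_2\lmin$. It yields
\begin{align}\label{eq:y}
\nm{\y}\le S,\qquad\nm{\Delta\y}\le1.1\,\eta\gamma\lmax S,
\end{align}
where
\begin{align}\label{eq:S}
S:=\nm{\vs}+\frac{\|\y_0\|}{\sqrt{a_0nT}}\le\nm{\vw}+\frac{\nm{\vq}}{\gamma\lmin}+\cO(\varepsilon).
\end{align}

\textbf{(ii)} \emph{The average iterate.} Let $\E_k$ denote expectation given everything before iteration $k$. The gradient noises are centered and independent, so $\E_k\bg_k^s=\bg_k$ and $\E_k\|\bg_k^s\|^2\le\|\bg_k\|^2+\sigma^2$. The smoothness of $f$ and~\eqref{eq:split} then give
\begin{align*}
n\E_kf(\bar x_{k+1})\le nf(\bar x_k)-\eta\bg_k^\top\bg_k^b+\frac{\eta^2L_f}{2}(\|\bg_k\|^2+\sigma^2).
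\end{align*}
Substitute $2\bg_k^\top\bg_k^b=\|\bg_k\|^2+\|\bg_k^b\|^2-\|\bg_k-\bg_k^b\|^2$, take expectations, and sum over $k<T$. This gives
\begin{align}\label{eq:descent}
\nm{\bg^b}^2+\frac56\nm{\bg}^2\le L_f^2S^2+\frac{2(f(\bar x_0)-f^*)}{\eta T}+\frac{\eta L_f\sigma^2}{n},
\end{align}
where we used $\eta L_f\le\frac16$ and the bound $\nm{\bg-\bg^b}\le L_fS$ from \eqref{eq:grad} and~\eqref{eq:y}. Taking square roots, we obtain
\begin{align}\label{eq:G}
\nm{\bg^s}\le\nm{\bg}+\sigma\le1.1\,L_fS+\cO(\omega\varepsilon).
\end{align}

\textbf{(iii)} \emph{The compression error.} By \eqref{eq:hat} and~\eqref{eq:xc},
\begin{align*}
\ve_{k+1}=\big[(1-\alpha_xr)\ve_k+\alpha_xr\big(\ve_k-C(\ve_k)/r\big)\big]+\Delta\x_k.
\end{align*}
By convexity and~\eqref{eq:comp}, the bracket has second moment at most $(1-p)\E\|\ve_k\|^2$. Since $\sqrt{1-p}\le1-p/2$ and $\ve_0=\x_0$, the triangle inequality gives
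\begin{align}\label{eq:e}
\nm{\ve}\le\frac{\|\x_0\|}{\sqrt{nT}}+\Big(1-\frac p2\Big)\nm{\ve}+\nm{\Delta\x}.
\end{align}
Moreover, $\Delta\x_k=\Delta\y_k-\eta\bg_k^s$, so
\begin{align}\label{eq:dx}
\nm{\Delta\x}&\le1.1\,\eta(\gamma\lmax+L_f)S+\cO(\varepsilon)\notag\\
&\le\tfrac{11}{8}\eta\gamma\lmax S+\cO(\varepsilon),
\end{align}
where the first inequality uses \eqref{eq:y} and~\eqref{eq:G}, and the second uses $L_f\le\gamma\lmax/4$ from~\eqref{eq:p1}. Combining \eqref{eq:r0}, \eqref{eq:e}, \eqref{eq:dx}, and~\eqref{eq:p2}, we find
\begin{align}\label{eq:w}
\nm{\vw}\le\sqrt{r_0}\,\nm{\ve}&\le\frac{2\sqrt{r_0}}{p}\cdot\frac{11}{8}\eta\gamma\lmax S+\cO(\varepsilon)\notag\\
&\le0.55\,S+\cO(\varepsilon).
\end{align}

\textbf{(iv)} \emph{The dual error.} Because $\mu\gamma=\omega^2$, the terms $\bl\hx_k$ of \eqref{eq:x} and~\eqref{eq:v} cancel in the update of
\begin{align*}
\z_k=\bk(\mu\x_k+\omega\vv_k+\g_k^b).
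\end{align*}
What remains is $\Delta\z_k=-\eta\mu\vq_k+\bk\Delta\g_k^b$. Put
\begin{align*}
\vt_k=\z_k-\vq_k=\mu\y_k+\bk(\g_k^b-\g_k^s),\qquad\vh_k=\frac{\bk\Delta\g_k^b}{\eta\mu}.
\end{align*}
Then $\z$ is a second averaging filter,
\begin{align*}
\Delta\z_k=\eta\mu(\vt_k+\vh_k-\z_k),
\end{align*}
and its tracking error is $\vt_k+\vh_k-\z_k=\vh_k-\vq_k$. Here $\eta\mu=\beta_2/\beta_1\le\frac16$ and $\|\z_0\|=\cO(\omega\sqrt n)$. Lemma~\ref{lem} with $A=\eta\mu I_{nd}$ therefore gives
\begin{align*}
\nm{\vq}\le\nm{\vh}+\nm{\vh-\vq}\le1.1\nm{\vt}+2.1\nm{\vh}+\cO(\omega\varepsilon).
\end{align*}
From \eqref{eq:grad}, \eqref{eq:y}, and~\eqref{eq:G},
\begin{align*}
\nm{\vt}\le(\mu+L_f)S+\sigma,\qquad\nm{\vh}\le\frac{1.1L_f^2}{\mu}S+\cO(\varepsilon).
\end{align*}
Dividing by $\gamma\lmin$ and using~\eqref{eq:p1}, we arrive at
\begin{align}\label{eq:q}
\frac{\nm{\vq}}{\gamma\lmin}\le\Big(\frac{1.1}{4}+\frac{2.31}{32}\Big)S+\cO(\varepsilon)\le0.35\,S+\cO(\varepsilon).
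\end{align}

\textbf{(v)} \emph{Closing the loop.} Inserting \eqref{eq:w} and~\eqref{eq:q} into~\eqref{eq:S} gives
\begin{align*}
S\le0.9\,S+\cO(\varepsilon).
\end{align*}
As $S$ is finite, $S=\cO(\varepsilon)$, that is, $S^2\le c(1/T+1/\omega^2)$. Now \eqref{eq:main1} follows from~\eqref{eq:y}, and \eqref{eq:main2} follows from~\eqref{eq:descent} with $\eta=\beta_2/\omega$.\hfill$\square$

\section{The Proof of Proposition~\ref{prop}}\label{app:prop}
We use only the definitions of the constants in~\cite[Appendix~B]{xie2024}, where $p$ is called $\varphi_2$. There, $\beta_4$ and $\beta_5$ are positive constants, and the hypotheses $\beta_1>c_0$ and $\omega>\beta_3$ include
\begin{gather}
\beta_1>\max\Big\{\frac{9+\beta_5}{2\lmin},1\Big\},\qquad\omega>\frac{4+5L_f^2}{\beta_5},\label{eq:old1}\\
\omega^2>\frac{16(1+\beta_1)L_f^2}{\lmin},\qquad\eta=\frac{\beta_2}{\omega}<\beta_4.\label{eq:old2}
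\end{gather}
By the definition of $\beta_4$, the last inequality implies
\begin{align}\label{eq:old3}
\eta\tilde\epsilon_2<\tilde\epsilon_1,\qquad\eta\epsilon_{11}+\eta^2\epsilon_{12}<\frac{p(1+p)}2.
\end{align}
Discarding terms of known sign from the definitions of these four constants gives
\begin{align*}
\tilde\epsilon_1&\le\gamma\lmin/2,&\tilde\epsilon_2&\ge(3+8/p)\gamma^2\lmax^2,\\
\epsilon_{11}&\ge r_0\gamma\lmax/2,&\epsilon_{12}&\ge(7+8/p)r_0\gamma^2\lmax^2.
\end{align*}
It suffices to verify \eqref{eq:p1} and~\eqref{eq:p2}, which together are equivalent to \eqref{eq:cond1} and~\eqref{eq:cond2}.

\textbf{(i)} By~\eqref{eq:old1}, we have $\mu<\omega$ and
\begin{align*}
\gamma\lmin>\frac{(9+\beta_5)\omega}{2}>4\omega+2+2L_f^2\ge4(\mu+L_f).
\end{align*}
By~\eqref{eq:old2} and $\beta_1>1$, we have $\mu\gamma\lmin=\omega^2\lmin>32L_f^2$. This proves~\eqref{eq:p1}.

\textbf{(ii)} Let $\tau=\eta\gamma\lmax$, and recall that $0<p<1$. The first inequality of~\eqref{eq:old3} gives
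\begin{align}\label{eq:tau}
\tau<\frac{p}{16+6p}\cdot\frac{\lmin}{\lmax}<\frac16.
\end{align}
In particular, $\tau/2\ge(3+8/p)\tau^2$. The second inequality of~\eqref{eq:old3} then gives $(10+16/p)r_0\tau^2<p(1+p)/2$, so that
\begin{align*}
r_0\tau^2<\frac{p^2(1+p)}{32+20p}\le\frac{p^2}{26}<\frac{p^2}{25}.
\end{align*}
This proves~\eqref{eq:p2}.

Finally, for $\omega=\beta_2\sqrt{T/n}$, the hypothesis $T>n(\beta_3/\beta_2)^2$ of~\cite[Corollary~1]{xie2024} is exactly $\omega>\beta_3$, so that corollary is covered as well.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{shi2015extra}
W.~Shi, Q.~Ling, G.~Wu, and W.~Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol.~25, no.~2, 2015.

\bibitem{nedic2017}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

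\bibitem{kia2015}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol.~55, 2015.

\bibitem{xin2021}
R.~Xin, U.~A. Khan, and S.~Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{yi2022primal}
X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson, ``A primal-dual SGD algorithm for distributed nonconvex optimization,'' \emph{IEEE/CAA J. Autom. Sinica}, vol.~9, no.~5, 2022.

\bibitem{alghunaim2022}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{koloskova2020}
A.~Koloskova, T.~Lin, S.~U. Stich, and M.~Jaggi, ``Decentralized deep learning with arbitrary communication compression,'' in \emph{Proc. Int. Conf. Learning Representations}, 2020.

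\bibitem{liao2022}
Y.~Liao, Z.~Li, K.~Huang, and S.~Pu, ``A compressed gradient tracking method for decentralized optimization with linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~10, 2022.

\bibitem{yi2023}
X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson, ``Communication compression for distributed nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, 2023.

\bibitem{xie2024}
A.~Xie, X.~Yi, X.~Wang, M.~Cao, and X.~Ren, ``A communication-efficient stochastic gradient descent algorithm for distributed nonconvex optimization,'' arXiv:2403.01322, 2024.

\bibitem{huang2023}
K.~Huang and S.~Pu, ``CEDAS: A compressed decentralized stochastic gradient method with improved convergence,'' arXiv:2301.05872, 2023.

\bibitem{islamov2024}
R.~Islamov, Y.~Gao, and S.~U. Stich, ``Towards faster decentralized stochastic optimization with communication compression,'' arXiv:2405.20114, 2024.

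\bibitem{alghunaim2026}
S.~A. Alghunaim and K.~Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013, 2026.

\bibitem{xie2026}
A.~Xie, X.~Ren, X.~Yi, T.~Yang, and X.~Wang, ``Compressed distributed stochastic nonconvex optimization with differential privacy,'' arXiv:2603.21640, 2026.

\bibitem{wang2026}
H.~Wang, M.~Liwang, Y.~Hong, K.~H. Johansson, and X.~Yi, ``Unified communication compression beyond global error bounds for distributed nonconvex optimization,'' arXiv:2604.10615, 2026.

\bibitem{lian2017}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
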